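# The Price of Separability in Moreau Enhancement: A Coupling Threshold for Debiased Sparse Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity-preserving penalties reduce the bias of the lasso by subtracting a smooth convex function from the $\ell_1$ norm. In the linearly-involved Moreau-enhanced-over-subspace (LiMES) model, each summand of this function depends on one linear form, so its gradient is explicit. The generalized minimax concave penalty instead couples all $m$ measurements. We ask how many linear forms, $b$, a summand must be allowed to couple. Consider $k$-sparse signals in $\mathbb R^n$ with $k\to\infty$, unit noise, and Gaussian designs with $k\log(n/k)\ll m\le\sqrt{nk}$. We show that the threshold is $b\asymp k\log(n/k)$. Above it, the worst-case prediction risk on strong signals can be made $O(k)$, the oracle order. For $b=o(k\log(n/k))$, the best possible risk is $(2+o(1))k\log(n/k)$, which is that of the lasso, however many summands are used. The projective minimax concave penalty has risk at least of order $m$. Separable models can be rescued by the design: $O(k\log^3 n)$ measurements that include an expander give the oracle order, whereas no restricted-isometry design with $o(k\log^{3/2}(n/k))$ rows does.

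## I. Introduction

This article determines how nonseparable a convexity-preserving enhancement of the $\ell_1$ norm must be in order to debias the lasso. It has two parts. The first part gives risk bounds for Gaussian measurements and for measurements that the user may design. The second part develops the geometric framework from which the bounds follow. We begin with the background and then describe each part.

### A. Background

On strong $k$-sparse signals with unit noise and a nearly isometric design, the tuned lasso has prediction risk close to $2k\log(n/k)$; see [8], [9]. Least squares on the true support has risk $k$. The minimax concave (MC) penalty [2] removes the shrinkage responsible for this gap. In an underdetermined system, however, a coordinatewise nonconvex penalty makes the cost nonconvex, apart from trivial cases [3].

Two kinds of remedy are in use. The generalized MC (GMC) penalty [4] and its extension [5] subtract a generalized Moreau envelope, whose evaluation is itself a coupled optimization problem. The penalty of Selesnick and Farshchian [6] and the LiMES model of Yukawa, Kaneko, Suzuki, and Yamada [1] subtract a separable function composed with a matrix. This second structure is central to [1], because it permits proximal gradient iterations without auxiliary variables. Its main instance is the projective MC (PMC) penalty, which has since been applied to reinforcement learning [7].

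To our knowledge, the statistical cost of this structure has not been studied. The analysis of GMC in [10] gives upper bounds of lasso order. The closest lower bounds are Bellec's *noise barrier* and *large signal bias* for seminorm penalties [8], and we build on both notions. Other lower bounds concern convex penalties [11] or coordinatewise penalties on specially constructed designs [12]. None of these classes contains the penalties above. In a related spirit, [13] shows that a ReLU network with one hidden layer cannot recover sparse vectors. That obstruction does not apply here, since the one-layer function is only a part of the cost being minimized.

### B. Contributions — Part I

We say that the subtracted function has *order* $b$ if it is a sum of convex functions, each depending on $b$ linear forms. LiMES with the $\ell_1$ seed has order 1, and GMC has order $m$.

*(Q1) Which order is needed to debias the lasso under Gaussian measurements?*

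- For $m\le\sqrt{nk}$, order $k\log(n/k)$ is necessary and sufficient, up to constants, for risk $O(k)$. Asymptotically smaller orders do not improve even the leading constant of the lasso (Proposition 1).
- Order 1 already fails on signals whose nonzero entries have equal magnitudes. PMC does no better in order than unregularized least squares, even on a 1-sparse signal (Proposition 2).

*(Q2) Can a different design make order 1 sufficient?*

- It can. After expander rows are appended to the design, an explicit LiMES model has risk $O(k)$ whenever the nonzero entries are at least $40\sqrt{\log n}$ in magnitude (Proposition 3).
- For every restricted-isometry design, this requires more than the usual $O(k\log(n/k))$ measurements (Proposition 4).

### C. Contributions — Part II

*(Q3) What limits a sum of arbitrarily many low-dimensional terms?*

- We bound the bias on strong signals through a chain of faces of a convex set, the *gradient body*. For order $b$, this set is a Minkowski sum of sets of dimension at most $b$.
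- Debiasing $k$ entries requires the half-widths along the chain to stay near 1 for $k$ steps. We show that they decay. The inequality expressing the decay is linear, so it passes from the summands to their sum (Proposition 6).

### D. Notation and mathematical tools

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $e_i$ for the standard basis vectors and $x_S$ for the restriction of $x$ to an index set $S$, and we set $\operatorname{sign}0=0$. The Moreau envelope of the $\ell_1$ norm is ${}^\gamma\|\cdot\|_1(x):=\min_v[\|v\|_1+\|x-v\|_2^2/(2\gamma)]$.

For a nonempty compact convex set $F$, its support function, faces, and half-widths are

$$\sigma_F(x):=\max_{z\in F}\langle z,x\rangle,\qquad F[x]:=\operatorname*{argmax}_{z\in F}\langle z,x\rangle,\qquad w_i(F):=\frac{\sigma_F(e_i)+\sigma_F(-e_i)}2 .$$

All three are additive under Minkowski sums. The random vector $X_t$ is uniform over the vectors with $t$ entries equal to $\pm1$ and all others zero.

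Throughout, $A\in\mathbb R^{m\times n}$ with $m\le n$, and $\mathcal M:=\operatorname{range}A^\top$. The restricted isometry constant $\delta_r=\delta_r(A)$ is the least $\delta$ such that $|\|Ax\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $r$-sparse $x$. We call $A$ *Gaussian* if its entries are independent $N(0,1/m)$. We use four known facts.

**(F1)** [15, Ch. 9] Let $0<\delta<1$ and $m\ge C\delta^{-2}r\log(en/r)$. A Gaussian $A$ has $\delta_r\le\delta$ with probability at least $1-2e^{-c\delta^2m}$.

**(F2)** [15, Thm. 6.13] If $\delta_{2r}\le1/3$, then

$$\|v_T\|_2\le\frac{\|v_{T^c}\|_1}{2\sqrt r}+2\|Av\|_2\qquad(v\in\mathbb R^n,\ |T|\le r).\tag{1}$$

For an $r$-sparse $x$ with support $S$, this gives $\langle\operatorname{sign}x,v\rangle\le\|v_{S^c}\|_1+2\sqrt r\|Av\|_2$ for all $v$. The right side is the support function of a Minkowski sum. Hence there is a $w$ with $A^\top w\in\partial\|\cdot\|_1(x)$ and $\|w\|_2\le2\sqrt r$.

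**(F3)** [16] Suppose that every nonzero null vector of an $m\times p$ matrix has less than half of its $\ell_1$ norm on any $2s$ coordinates. Then $m\ge s\log(p/(4s))/\log9$.

**(F4)** (Kashin's theorem [17]; see also [15, Ch. 10].) Let $A$ be Gaussian and $m\le n/2$. With probability at least $1-Ce^{-cn}$, all $z\in\mathcal M$ satisfy $\sqrt n\|z\|_2\le\kappa\|z\|_1$, where $\kappa$ is an absolute constant.

We also use symmetrization, Gaussian concentration, and the Sudakov and Sudakov–Fernique inequalities [18]. Let $\theta_p$ be the expected largest magnitude of $p$ independent standard normal variables. Then $\theta_p^2\ge c\log(ep)$, and $\theta_p^2\sim2\log p$ as $p\to\infty$.

## II. Risk Bounds for Two Kinds of Design

We first define the estimators and then state the main results. Their proofs rest on Section III and are given in the appendices.

### A. Enhancements of order $b$

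We observe $y=Ax_\diamond+\varepsilon$ with $\varepsilon\sim N(0,I_m)$. Other noise levels follow by scaling.

**Definition 1 (Order of an enhancement).** Let $\mu>0$ and $h=\sum_{j=1}^Nh_j$ with $h_j=g_j\circ L_j$. Here $L_j\in\mathbb R^{b\times n}$, and $g_j:\mathbb R^b\to[0,\infty)$ is convex, differentiable, and Lipschitz. We call $h$ an *enhancement of order $b$* if $\frac12\|A\cdot\|_2^2-\mu h$ is convex. The associated estimator is any measurable selection

$$\hat x\in\operatorname*{argmin}_{x\in\mathbb R^n}\ \tfrac12\|Ax-y\|_2^2+\mu\big(\|x\|_1-h(x)\big).\tag{2}$$

The number $N$ is arbitrary. The pair $(\mu,h)$ may depend on $A$ and $k$ in any way, but not on $y$.

**Example 1.** The following are enhancements under their respective convexity conditions.

- (a) The lasso has $h=0$.
- (b) LiMES [1] with the $\ell_1$ seed and $\mathscr A_2=I$ has $h(x)=\min_v[\|v\|_1+\frac12\|D(\mathscr Lx-v)\|_2^2]$ with $D$ diagonal. Its order is 1 for every $\mathscr L$. PMC is the case $h={}^\gamma\|\cdot\|_1\circ P_{\mathcal M}$, where $P_{\mathcal M}$ is the orthogonal projection onto $\mathcal M$.
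- (c) GMC [4] has $h(x)=\min_v[\|v\|_1+\frac12\|B(x-v)\|_2^2]$, of order $\operatorname{rank}B$.

Let $\Theta(k,a)$ be the set of $k$-sparse vectors whose nonzero entries have magnitude at least $a$. Define the risk and the *strong-signal risk* by

$$R(x_\diamond):=\mathbb E\|A(\hat x-x_\diamond)\|_2^2,\qquad \mathcal R:=\inf_{a>0}\ \sup_{x_\diamond\in\Theta(k,a)}R(x_\diamond),$$

where the expectation is over the noise. A lower bound on $\mathcal R$ thus holds on every class $\Theta(k,a)$. Let $\mathcal R_b$ be the infimum of $\mathcal R$ over all $\mu$ and all enhancements of order $b$, and let $\mathcal R_0$ be the infimum for the lasso. Clearly $\mathcal R_0\ge\mathcal R_1\ge\mathcal R_2\ge\cdots$.

### B. Gaussian designs

**Proposition 1 (Coupling threshold).** *Let $A$ be Gaussian with $Ck\log(en/k)\le m\le n/2$.*

*(a) With probability at least $1-Ce^{-cm}$, for all $b\ge1$,*

$$\mathcal R_b\ge c\Big(k-C-\frac{Cb}{\log(n/m)}\Big)\log\frac nk .$$

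*(b) If $Ck\log(en/k)\le b\le m$, then $\mathcal R_b\le Ck$ with probability at least $1-Ce^{-cb}$.*

*(c) Suppose that $k\to\infty$, $k\log(n/k)/m\to0$, and $b=o(k\log(n/m))$. Then, in probability,*

$$\frac{\mathcal R_b}{2k\log(n/k)}\to1\qquad\text{and}\qquad\frac{\mathcal R_b}{\mathcal R_0}\to1 .$$

*Proof.* See Appendix A. ∎

**Remark 1 (Sharpness).** If $m\le\sqrt{nk}$, then $\log(n/m)\ge\frac12\log(n/k)$. For large $k$, parts (a) and (b) then place the threshold at $b\asymp k\log(n/k)$. Some summand must therefore couple about as many linear forms as are needed to recover the signal outright. No number of smaller summands can replace it.

The signals behind Proposition 1 have entries of very different magnitudes. The failure of order 1 does not depend on this. Define

$$\bar R(x):=\limsup_{\tau\to\infty}R(\tau x),\qquad \mathcal R^{\rm flat}:=\max\{\bar R(x):x\in\{0,\pm1\}^n,\ \|x\|_0\le k\}\le\mathcal R .$$

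**Proposition 2 (Flat signals and PMC).** *Let $A$ be as in Proposition 1. With probability at least $1-Ce^{-cm}$, the following hold.*

*(a) If $k\ge C$, every enhancement of order 1 has $\mathcal R^{\rm flat}\ge ck\log(n/k)$.*

*(b) There is an index $i$ such that PMC has $\bar R(e_i)\ge cm$ for all $\mu,\gamma$ that preserve convexity.*

*Proof.* See Appendix B. ∎

**Remark 2 (Overestimation by PMC).** It is noted in [1] that PMC may overestimate. Part (b) quantifies the effect; for comparison, unregularized least squares has risk $m$. This is consistent with the experiments in [1], which tune the parameters for a given signal distribution and amplitude. Our bounds concern the worst case over strong signals.

### C. Designed measurements

A zero–one matrix $E$ with $q$ ones per column is an *$(r,\epsilon)$-expander* if any $t\le r$ of its columns have ones in at least $(1-\epsilon)qt$ distinct rows. Such matrices exist with $O(r\log(en/r)/\epsilon^2)$ rows, and $E/q$ nearly preserves the $\ell_1$ norm of sparse vectors [14]. This suggests using $E$ in a penalty of the form introduced in [6].

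**Proposition 3 (Separable debiasing with an expander).** *Let $n\ge3$ and $\delta_{4k}(G)\le1/6$, and let $E$ be a $(2k,\epsilon)$-expander with $\epsilon=1/(16\log n)$. For $\nu\in(0,1]$, set*

$$A:=\begin{bmatrix}G\\ \sqrt{\nu/q}\,E\end{bmatrix},\qquad\mu:=20\sqrt{\log n},\qquad\gamma:=\frac{2\mu}\nu,\qquad h(x):=\frac1q\,{}^\gamma\|\cdot\|_1(Ex).$$

*Then $h$ is an enhancement of order 1, and $R(x_\diamond)\le Ck$ for all $x_\diamond\in\Theta(k,\gamma)$.*

*Proof.* See Appendix C. ∎

This is the LiMES model with $\mathscr L=E/q$, padded with zero rows, and $D=\sqrt{q/\gamma}\,I$. It needs $m=O(k\log^3n)$ measurements. The choice $\nu=1$ gives $\gamma=40\sqrt{\log n}$. The choice $\nu=1/(12k)$ gives $\delta_{2k}(A)\le1/3$, because $\|Ex\|_2^2\le q\|x\|_1^2$. Within this last class of designs, extra measurements cannot be avoided.

**Proposition 4 (Separability costs measurements).** *Let $k\ge2$ and $m\le n/2$. Every $A$ with $\delta_{2k}\le1/3$ satisfies*

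$$\mathcal R_1\ge ck\log\frac nk\cdot\min\Big\{1,\frac{k\log(n/m)}m\Big\}^2 .$$

*In particular, as $n/k\to\infty$, the bound $\mathcal R_1=O(k)$ requires $m=\Omega(k\log^{3/2}(n/k))$.*

*Proof.* See Appendix D. ∎

## III. The Gradient Body: Bias, Noise Barrier, and Face Chains

We first attach a convex set to each enhancement and bound the risk from below in terms of its faces. We then analyze those faces. The last subsection gives the tool for the upper bounds.

### A. The gradient body and its defect

Let $K^{(j)}$ be the closed convex hull of $\nabla h_j(\mathbb R^n)$. We call $K:=\sum_jK^{(j)}$ the *gradient body*. It is compact and contains every gradient of $h$.

**Lemma 1.** *Each $h_j$ is constant along $\operatorname{null}A$. Hence $K^{(j)}\subset\mathcal M$ and $\dim K^{(j)}\le b$. Moreover, $\liminf_{\tau\to\infty}h(\tau x)/\tau\ge\sigma_K(x)$ for every $x$.*

*Proof.* On a line parallel to $\operatorname{null}A$, Definition 1 makes $h$ concave. Then $h_j=h-\sum_{l\ne j}h_l$ is concave and nonnegative on the line, and therefore constant. Thus $\nabla h_j$ takes values in $\mathcal M\cap\operatorname{range}L_j^\top$. For the last claim, divide $h_j(\tau x)\ge h_j(v)+\langle\nabla h_j(v),\tau x-v\rangle$ by $\tau$ and let $\tau\to\infty$. Then take the supremum over $v$ and sum over $j$. ∎

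In particular, $h$ is a Lipschitz function of $Ax$. The cost in (2) is therefore coercive and has a minimizer. With $d:=A(\hat x-x_\diamond)$, the optimality condition reads

$$u:=\mu^{-1}A^\top(\varepsilon-d)+\nabla h(\hat x)\in\mathcal M\cap\partial\|\cdot\|_1(\hat x).\tag{3}$$

**Definition 2 (Face chain and defect).** Given distinct indices $i_1,\dots,i_k$ and signs $s_1,\dots,s_k$, the *face chain* of $F$ is $F_0:=F$, $F_t:=F_{t-1}[s_te_{i_t}]$. The *defect* of $K$ is

$$\beta(K):=\max\ \sum_{t=1}^k\big(1-\sigma_{K_{t-1}}(s_te_{i_t})\big)^2,$$

where the maximum is over all such indices and signs.

The lasso has $K=\{0\}$ and defect $k$. One may read $\beta(K)$ as the effective number of entries that remain biased.

### B. From the defect to the risk

The next two lemmas carry the two notions of [8] over from seminorms to the nonconvex penalties in (2).

**Lemma 2 (Large signal bias).** *Let $\delta_{2k}\le1/3$, and let $x\ne0$ be $k$-sparse with support $S$ and $\bar R(x)<\infty$. Then some $z\in K[x]$ satisfies*

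$$\mu^2\|(z-\operatorname{sign}x)_S\|_2^2\le(1+\delta_k)\bar R(x).$$

*Proof.* Take $x_\diamond=\tau x$. By (F2), there is a $u_\diamond\in\mathcal M\cap\partial\|\cdot\|_1(x)$. The vectors $u$, $u_\diamond$, and $\nabla h(\hat x)$ lie in a bounded subset of $\mathcal M$. Their inner products with $\hat x-\tau x$ are therefore $O(\|d\|_2)$, with a constant depending only on $A$ and $h$. The same is true of $h(\hat x)-h(\tau x)$. Hence

$$\langle u,\tau x\rangle=\|\hat x\|_1+O(\|d\|_2)\ge\langle u_\diamond,\hat x\rangle+O(\|d\|_2)=\tau\|x\|_1+O(\|d\|_2),$$

$$\langle\nabla h(\hat x),\tau x\rangle\ge h(\hat x)-h(0)+O(\|d\|_2)=h(\tau x)-h(0)+O(\|d\|_2).$$

Take expectations and divide by $\tau$. Let $\tau\to\infty$ along a sequence on which $\mathbb Eu\to\bar u\in[-1,1]^n$ and $\mathbb E\nabla h(\hat x)\to z\in K$. The first inequality gives $\bar u_S=\operatorname{sign}x_S$. The second, together with Lemma 1, gives $z\in K[x]$.

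Finally, (3) gives $\mu(\mathbb E\nabla h(\hat x)-\mathbb Eu)_S=(A^\top\mathbb Ed)_S$. The squared norm of this vector is at most $(1+\delta_k)R(\tau x)$. ∎

**Lemma 3 (Noise barrier).** *Let $1\le s\le n/2$ be an integer with $\delta:=\delta_{2s}\le1/3$. For every $x_\diamond$,*

$$\mu\ge\sqrt{1-\delta}\,\theta_{\lfloor n/s\rfloor}-\sqrt{(1+\delta)R(x_\diamond)/s}.\tag{4}$$

*Consequently, let $\mathcal Q$ be any of $\mathcal R$, $\mathcal R^{\rm flat}$, and $\bar R(x)$. If $\mu^2\rho^2\le(1+\delta)\mathcal Q$ for some $\rho>0$, then*

$$\mathcal Q\ge\frac{1-\delta}{1+\delta}\cdot\frac{\theta^2_{\lfloor n/s\rfloor}}{(s^{-1/2}+\rho^{-1})^2}\ge c\min\{s,\rho^2\}\log\frac{en}s .\tag{5}$$

*Proof.* Write $h(x)=\tilde h(Ax)$, and put $f:=\frac12\|\cdot\|_2^2-\mu\tilde h$ on $\operatorname{range}A$. Both $f$ and $\frac12\|\cdot\|_2^2-f$ are convex, so $\nabla f$ is nonexpansive [20, Thm. 18.15].

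Let $v$ maximize $\langle\varepsilon,Av\rangle$ over the vectors in $\{0,\pm1\}^n$ with exactly $s$ nonzero entries. It is almost surely unique and is odd in $\varepsilon$, so $\mathbb Ev=0$. Since $\langle u,v\rangle\le s$, (3) yields

$$\langle\varepsilon,Av\rangle-\mu s+\mu\langle\nabla h(x_\diamond),v\rangle\le\langle\nabla f(A\hat x)-\nabla f(Ax_\diamond),Av\rangle\le\sqrt{(1+\delta)s}\,\|d\|_2 .$$

By the Sudakov–Fernique inequality, $\mathbb E\langle\varepsilon,Av\rangle$ is at least $\sqrt{1-\delta}$ times the corresponding expected maximum for the design $I_n$. Splitting the coordinates into $s$ groups shows that the latter is at least $s\theta_{\lfloor n/s\rfloor}$. Taking expectations proves (4).

Inequality (4) remains true with $\mathcal Q$ in place of $R(x_\diamond)$. Eliminating $\mu$ gives (5). ∎

**Proposition 5 (The defect bounds the risk).** *If $\delta_{2k}\le1/3$, then $\mu^2\beta(K)\le(1+\delta_k)\mathcal R$.*

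*Proof.* Assume $\mathcal R<\infty$. Fix a face chain and put $v_t:=s_te_{i_t}$. We claim that, for every open set $O\supset K_k$, some $x=\sum_tc_tv_t$ with all $c_t>0$ has $K[x]\subset O$.

We prove the claim for all compact convex sets, by induction on the length of the chain. Length one is trivial. For a longer chain, the induction hypothesis applied to $K_1$ gives a positive combination $x'$ of $v_2,\dots,v_k$ with $K_1[x']\subset O$. For $\eta>0$, $z_\eta\in K[v_1+\eta x']$, and $z'\in K_1$,

$$\eta\langle z_\eta-z',x'\rangle\ge\sigma_K(v_1)-\langle z_\eta,v_1\rangle\ge0 .$$

Thus every cluster point of $z_\eta$ as $\eta\downarrow0$ lies in $K_1[x']$. By compactness, $x=v_1+\eta x'$ works for small $\eta$.

Apply Lemma 2 to such vectors $x$, use $\bar R(x)\le\mathcal R$, and shrink $O$ to $K_k$. We obtain a $z\in K_k$ with $\mu^2\sum_t(1-s_tz_{i_t})^2\le(1+\delta_k)\mathcal R$. Since $z\in K_t$, we have $s_tz_{i_t}=\sigma_{K_{t-1}}(v_t)$ for each $t$. ∎

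### C. Decay of widths along a face chain

Draw $i_1,\dots,i_k$ uniformly without replacement, and draw independent uniform signs. Define

$$a_t(F):=\mathbb E\,\sigma_{F_{t-1}}(s_te_{i_t})=\mathbb E\,w_{i_t}(F_{t-1})\ge0 .$$

These numbers are additive under Minkowski sums. They are nonincreasing in $t$, because $a_{t+1}(F)\le\mathbb E\,w_{i_{t+1}}(F_{t-1})=a_t(F)$.

**Lemma 4.** *Let $Q\ge1$. Suppose that every summand $F=K^{(j)}$ satisfies*

$$\sum_{l=t}^ka_l(F)\le Q\,a_t(F)\qquad(1\le t\le k).\tag{6}$$

*Then $\beta(K)\ge k+1-2Q$.*

*Proof.* By additivity, $a_t:=a_t(K)$ satisfies (6). With $\Sigma:=\sum_ta_t$,

$$\Sigma^2=\sum_ta_t\Big(2\sum_{l\ge t}a_l-a_t\Big)\le(2Q-1)\sum_ta_t^2 .$$

Jensen's inequality then gives

$$\beta(K)\ge\sum_t(1-a_t)^2\ge k-2\Sigma+\frac{\Sigma^2}{2Q-1}\ge k-(2Q-1).\qquad∎$$

Counting dimensions already gives a value of $Q$. The next lemma gains a logarithmic factor for Gaussian designs. Its uniformity in $Y$ is essential, since the enhancement is chosen after $A$ is seen.

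**Lemma 5.** *Let $G\in\mathbb R^{m\times p}$ have independent $N(0,1)$ entries, with $p\ge Cm$. With probability at least $1-Ce^{-cp}$, every compact convex $Y=-Y\subset\mathbb R^m$ and every even $T\le p$ satisfy*

$$\mathbb E_X\,\sigma_Y(GX_T)\le\Big(\frac34T+C\sqrt{\frac{T\dim Y}{\log(p/m)}}\Big)\,\mathbb E_X\,\sigma_Y(GX_1).$$

*Proof.* See Appendix E. ∎

**Proposition 6 (Lower bounds on the defect).** *Let $K$ be the gradient body of an enhancement of order $b$.*

*(a) If $A\neq O$ and every nonzero vector in $\mathcal M$ has at least $\omega$ nonzero entries, then $\beta(K)\ge k+1-2bn/\omega$.*

*(b) Let $A$ be Gaussian with $k\le m\le n/2$. With probability at least $1-Ce^{-cn}$, simultaneously for all $b$ and all such $K$,*

$$\beta(K)\ge k-C-\frac{Cb}{\log(n/m)} .$$

*Proof.* Let $F$ be a summand of $K$. Fix $t$, and condition on the first $t-1$ draws.

(a) Put $W:=\sum_iw_i(F_{t-1})$. Consider a step $l\ge t$, given all earlier draws. If $F_{l-1}$ is a point, then $w_{i_l}(F_{l-1})=0$. Otherwise, the conditional mean of $w_{i_l}(F_{l-1})$ is at most $W/(n-l+1)$.

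In the second case, two distinct points of $F_{l-1}$ differ by a nonzero vector in $\mathcal M$. So at least $\omega$ coordinates have positive width, and none of them has been drawn. Drawing one lowers the dimension of the face, and this happens with probability at least $\omega/(n-l+1)$.

In both cases, the conditional mean is at most $W/\omega$ times the probability that the dimension drops. There are at most $b$ drops, so the expected sum over $l\ge t$ is at most $bW/\omega$. The expected term with $l=t$ equals $W/(n-t+1)\ge W/n$. Averaging over the first draws gives (6) with $Q=bn/\omega$, and Lemma 4 applies.

(b) Almost surely, one may take $\omega=n-m+1>n/2$. Part (a) therefore settles the case in which $n/m$ is below any fixed constant.

Assume that $n/m$ is large. We apply Lemma 5 to all matrices obtained from $\sqrt mA$ by deleting fewer than $k$ columns. Each has at least $n/2$ columns, and there are at most $(en/k)^k$ of them. Since $k/n\le m/n$ is small, the total failure probability is at most $Ce^{-cn}$.

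Let $T$ be the least even integer exceeding $C_1b/\log(n/m)$, where $C_1$ is a large absolute constant. Suppose that $t+T\le k$. Write $(F_{t-1}-F_{t-1})/2=A^\top Y$, where $Y$ is symmetric and $\dim Y\le b$. Put $X:=\sum_{l=t}^{t+T-1}s_le_{i_l}$. For any $z\in F_{t+T-1}$,

$$\sum_{l=t}^{t+T-1}\sigma_{F_{l-1}}(s_le_{i_l})=\langle z,X\rangle\le\sigma_{F_{t-1}}(X).$$

Since $X$ is symmetric, the right side has the same conditional mean as $\sigma_Y(AX)$. Apply Lemma 5 to the undrawn columns, and then average over the first draws. For large $C_1$, monotonicity gives

$$Ta_{t+T}(F)\le\sum_{l=t}^{t+T-1}a_l(F)\le\tfrac78Ta_t(F).$$

Summing over consecutive blocks of length $T$ gives (6) with $Q=8T$. Lemma 4 completes the proof. ∎

**Remark 3 (Generic designs).** Suppose that $m\le n/2$ and any $m$ columns of $A$ are independent. Then part (a) gives $\beta(K)>k-3$ for order 1. In terms of the defect, a separable enhancement debiases fewer than three of the $k$ entries. Conversely, $\beta(K)\le k/2$ at order 1 forces $\mathcal M$ to contain a nonzero vector with at most $4n/k$ nonzero entries. Sparse vectors in the row space, as in Proposition 3, are thus necessary.

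### D. A sufficient condition for the oracle order

**Lemma 6.** *Suppose that $A$ satisfies (1) and has columns of norm at most 2. Let $\mu=20\sqrt{\log n}$, and let $\frac14\|A\cdot\|_2^2-\mu h$ be convex. For $x_\diamond$ with support $S$, put*

$$z:=\nabla h(x_\diamond),\qquad T:=S\cup\{i:|z_i|>1/2\},\qquad\eta:=\|(z-\operatorname{sign}x_\diamond)_S\|_2 .$$

*If $\|z\|_\infty\le1$, $|T|\le r$, and $\eta\le\sqrt r/2$, then $R(x_\diamond)\le32(r+3)+128\mu^2\eta^2$.*

*Proof.* Put $\Delta:=\hat x-x_\diamond$. The convexity assumption gives $\mu h(\hat x)-\mu h(x_\diamond)\le\mu\langle z,\Delta\rangle+\frac14\|d\|_2^2$. By (1),

$$\|\hat x\|_1-\|x_\diamond\|_1-\langle z,\Delta\rangle\ge\tfrac12\|\Delta_{T^c}\|_1-\eta\|\Delta_T\|_2\ge\tfrac14\|\Delta_{T^c}\|_1-2\eta\|d\|_2 .$$

Comparing the costs at $\hat x$ and $x_\diamond$ therefore yields

$$\|d\|_2^2+\mu\|\Delta_{T^c}\|_1\le4\langle\varepsilon,d\rangle+8\mu\eta\|d\|_2 .$$

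Let $P$ project onto the span of the columns indexed by $T$. Then

$$\langle\varepsilon,d\rangle\le\|P\varepsilon\|_2\|d\|_2+\|A^\top(I-P)\varepsilon\|_\infty\|\Delta_{T^c}\|_1 .$$

The event $\|A^\top(I-P)\varepsilon\|_\infty>\mu/4$ has probability at most $2ne^{-\mu^2/128}\le2n^{-2}$. Outside it, $\|d\|_2\le4\|P\varepsilon\|_2+8\mu\eta$. On it, the same bound holds with $\varepsilon$ in place of $P\varepsilon$.

Since $\mathbb E\|\varepsilon\|_2^4\le3n^2$, the Cauchy–Schwarz inequality shows that this event contributes at most $\sqrt6$ to $\mathbb E\|\varepsilon\|_2^2$. Also $\mathbb E\|P\varepsilon\|_2^2\le r$. Squaring and taking expectations proves the claim. ∎

## IV. Concluding Remarks

We measured the nonseparability of an enhancement by the number of linear forms in each summand. For Gaussian designs with $m\le\sqrt{nk}$, the oracle order on strong signals is attainable exactly when this number reaches the order of $k\log(n/k)$. Asymptotically smaller numbers leave the worst-case risk of the lasso unchanged to first order. The explicit gradient of LiMES is nevertheless compatible with the oracle order if the design contains an expander, at the cost of additional measurements.

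Two gaps remain. When $\log(n/m)=o(\log(n/k))$, we locate the threshold only between $k\log(n/m)$ and $k\log(n/k)$. For order 1, we locate the required number of measurements only between $k\log^{3/2}(n/k)$ and $k\log^3n$. Our results concern the $\ell_1$ seed with tuning independent of $y$; other seeds and data-driven tuning are not covered.

## Appendix A: Proof of Proposition 1

(a) By (F1), we may assume $\delta_{2k}\le1/3$. Combine Propositions 5 and 6(b) with (5) for $s=k$.

(b) Let $\tilde A$ be $\sqrt{m/b}$ times the first $b$ rows of $A$. By (F1), with the stated probability, $\delta_{22k}(\tilde A)\le1/3$ and $\delta_{46k}(A)\le1/3$. Put $\mu:=20\sqrt{\log n}$ and $\gamma:=2\mu m/b$. Take the GMC enhancement

$$h(x):=\min_v\Big[\|v\|_1+\frac{\|\tilde A(x-v)\|_2^2}{2\gamma}\Big]=\max_{\|\tilde A^\top w\|_\infty\le1}\Big[\langle w,\tilde Ax\rangle-\frac\gamma2\|w\|_2^2\Big],$$

where the equality is Fenchel duality. It has order $b$. The function $\|\tilde A\cdot\|_2^2/(2\gamma)-h$ is convex, and hence so is $\frac14\|A\cdot\|_2^2-\mu h$.

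Let $x_\diamond\in\Theta(k,a)$ have support $S$, and let $w$ be the maximizer at $x_\diamond$. Then $z:=\nabla h(x_\diamond)=\tilde A^\top w$ and $\|z\|_\infty\le1$. Comparing $w$ with the vector supplied by (F2) for $\tilde A$ gives

$$\sum_{i\in S}|x_{\diamond,i}|\,|z_i-\operatorname{sign}x_{\diamond,i}|+\frac\gamma2\|w\|_2^2\le2\gamma k .$$

Thus $\eta\le2\gamma k/a$ in Lemma 6, and $\|w\|_2^2\le4k$. Any $22k$ entries of $z$ then have squared sum at most $16k/3<22k/4$. So fewer than $22k$ entries exceed $1/2$ in magnitude. Apply Lemma 6 with $r=23k$ and let $a\to\infty$.

(c) Choose integers $s$ with $s/k\to\infty$ so slowly that $\log(n/s)\sim\log(n/k)$ and $s\log(en/s)/m\to0$. By (F1), $\delta:=\delta_{2s}\to0$ in probability. Propositions 5 and 6(b) allow $\rho^2=(1-o(1))k$ in (5). Hence $\mathcal R_b\ge(2-o(1))k\log(n/k)$ with probability tending to one.

It remains to bound $\mathcal R_0$ from above. Bounds of this kind are known [8], [9], and we include a proof for completeness. Fix $\eta\in(0,1)$, and put $\lambda:=\sqrt{2(1+\delta)\log(n/k)}$ and $\mu:=(1+\eta)\lambda$. For a $k$-sparse $x_\diamond$ with support $S$, put $\Delta:=\hat x-x_\diamond$ and

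$$\zeta^2:=\sum_{i\in S}(A^\top\varepsilon)_i^2+\sum_{i\notin S}\big(|(A^\top\varepsilon)_i|-\lambda\big)_+^2 .$$

A standard normal $g$ satisfies $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$, so $\mathbb E\zeta^2\le4k$. Thus $\zeta\le4\sqrt k$ with probability at least $3/4$. On that event, the inner product of (3) with $\Delta$, for $h=0$, gives

$$\|d\|_2^2+\eta\lambda\|\Delta_{S^c}\|_1\le(\mu+4)\sqrt k\,\|\Delta\|_2 .\tag{7}$$

In particular, $\|\Delta\|_1\le C\eta^{-1}\sqrt k\|\Delta\|_2$.

Split $\Delta$ into blocks of $s$ entries in order of decreasing magnitude. The $\ell_2$ norms of all blocks but the first sum to at most $\|\Delta\|_1/\sqrt s$. Therefore

$$\|d\|_2\ge\sqrt{1-\delta}\,\|\Delta\|_2-3\|\Delta\|_1/\sqrt s\ge(1-o(1))\|\Delta\|_2 .$$

By (7), the median of $\|d\|_2$ is at most $(1+o(1))\mu\sqrt k$. The lasso fit $A\hat x$ is nonexpansive in $y$. Gaussian concentration therefore gives $R(x_\diamond)^{1/2}\le(1+o(1))\mu\sqrt k+C$, uniformly in $x_\diamond$. Since $\eta$ is arbitrary and $\mathcal R_b\le\mathcal R_0$, both limits follow. ∎

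## Appendix B: Proof of Proposition 2

Let $s$ be the largest integer in $[1,m]$ with $C_1s\log(en/s)\le m$, where $C_1$ is a large absolute constant. Then $s\ge k$ and $s\log(en/s)\ge cm$. We work on the event that $\delta:=\delta_{2s}\le1/3$ and (F4) holds. For a nonzero $k$-sparse $x\in\{0,\pm1\}^n$, Lemma 2 gives

$$\big|\sigma_K(x)-\|x\|_1\big|\le\mu^{-1}\sqrt{(1+\delta)\bar R(x)}\ \|x\|_2 .\tag{8}$$

(a) Each $K^{(j)}$ is a translate of a segment $[-l_j,l_j]$ with $l_j\in\mathcal M$. By (F4),

$$\mathbb E|\langle l_j,X_k\rangle|\le\sqrt{k/n}\,\|l_j\|_2\le\kappa\sqrt k\ \mathbb E|\langle l_j,X_1\rangle| .$$

Summing over $j$ gives $\mathbb E\sigma_K(X_k)\le\kappa\sqrt k\,\mathbb E\sigma_K(X_1)$. Assume $\mathcal R^{\rm flat}<\infty$, and put $\rho:=\mu^{-1}\sqrt{(1+\delta)\mathcal R^{\rm flat}}$. Then (8) implies $k-\rho\sqrt k\le\kappa\sqrt k(1+\rho)$. Hence $\rho\ge(\sqrt k-\kappa)/(1+\kappa)\ge c\sqrt k$. Apply (5) with $k$ in place of $s$.

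(b) For PMC, $\sigma_K(x)=\|P_{\mathcal M}x\|_1$. Since $P_{\mathcal M}$ has trace $m$, some $i$ has $\|P_{\mathcal M}e_i\|_2^2\ge m/n$. By (F4), $\sigma_K(e_i)\ge\sqrt m/\kappa$. Thus (8) allows $\mathcal Q=\bar R(e_i)$ and $\rho=\sqrt m/\kappa-1\ge c\sqrt m$ in (5). This gives $\bar R(e_i)\ge cs\log(en/s)\ge cm$. ∎

## Appendix C: Proof of Proposition 3

Since $\|Av\|_2\ge\|Gv\|_2$, inequality (1) holds with $r=2k$. The columns of $A$ have norm at most 2. The function $\|\cdot\|_2^2/(2\gamma)-{}^\gamma\|\cdot\|_1$ is convex, and $\mu/(2\gamma q)=\nu/(4q)$. Hence $\frac14\|A\cdot\|_2^2-\mu h$ is convex.

Let $x_\diamond\in\Theta(k,\gamma)$ have support $S$. Then $z:=\nabla h(x_\diamond)=q^{-1}E^\top\operatorname{clip}(Ex_\diamond/\gamma)$, where $\operatorname{clip}$ truncates each entry to $[-1,1]$. In particular, $\|z\|_\infty\le1$.

By expansion, at least $(1-2\epsilon)q|S|$ rows of $E$ meet $S$ in exactly one index $i$. The clipped value in such a row is $\operatorname{sign}x_{\diamond,i}$. The columns in $S$ have at most $2\epsilon qk$ ones in the other rows. Therefore $\|(z-\operatorname{sign}x_\diamond)_S\|_1\le4\epsilon k$. Each entry of this vector is at most 2 in magnitude, so $\eta^2\le8\epsilon k\le r/4$.

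Suppose that $k$ indices outside $S$ had $|z_i|>1/2$. Each would have more than half of its ones in rows that meet $S$. Together with $S$, they would meet fewer than $q|S|+qk/2$ rows. Since $\epsilon\le1/4$, this contradicts expansion. Thus $|T|\le2k$.

Lemma 6 now applies, and $\mu^2\eta^2\le200k$ gives the claim. ∎

## Appendix D: Proof of Proposition 4

Each $K^{(j)}$ is a translate of a segment $[-l_j,l_j]$ with $l_j\in\mathcal M$. For an index set $U$, put

$$W_i(U):=\sum_{j:\,(l_j)_U=0}|l_{j,i}| .$$

A segment collapses to a point as soon as an index in the support of $l_j$ is drawn. Hence $w_i(K_{t-1})=W_i(\{i_1,\dots,i_{t-1}\})$, whatever the signs.

Suppose that $\beta(K)\le\epsilon^2k$ for some $0<\epsilon\le1/22$. Averaging over the signs shows that every list of at most $k$ distinct indices satisfies

$$\sum_t\big(1-W_{i_t}(\{i_1,\dots,i_{t-1}\})\big)^2\le\epsilon^2k .\tag{9}$$

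Put $r:=\lceil k/4\rceil$, so that $3r-1\le k$. Fewer than $r$ terms in (9) can exceed $4\epsilon^2$.

*Step 1: removing large widths.* Start from the empty list. Repeatedly append an index whose current value of $W_i$ exceeds $1+2\epsilon$. This stops at a set $U$ with $|U|<r$ and $W_i(U)\le1+2\epsilon$ for all $i$.

*Step 2: removing small widths.* Let $v\in\operatorname{null}A$ with $v_U=0$. Append the $r$ indices outside $U$ at which $|v_i|$ is largest. Then repeatedly append a new index whose current value of $W_i$ is below $1-2\epsilon$. Since $3r-1\le k$, (9) shows that this stops after fewer than $r$ steps. Let $T$ be the set of all indices appended in this step. Then $|U|+|T|\le k$, and $W_i(U\cup T)\ge1-2\epsilon$ for all $i\notin U\cup T$.

*Step 3: null vectors are spread out.* Let $J$ be the set of $j$ for which $l_j$ vanishes on $U$ but not on $T$. The sum

$$\sum_{j\in J}|l_{j,i}|=W_i(U)-W_i(U\cup T)$$

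is at most $1+2\epsilon$ for $i\in T$, and at most $4\epsilon$ otherwise.

For $j\in J$, let $i(j)$ be the first index of the list at which $l_j$ is nonzero. Since $\langle l_j,v\rangle=0$, we have $2|l_{j,i(j)}v_{i(j)}|\le\sum_i|l_{j,i}v_i|$. Summing over $J$ gives

$$2\sum_{i\in T}p_i|v_i|\le(1+2\epsilon)\|v_T\|_1+4\epsilon\|v_{T^c}\|_1,$$

where $p_i$ is the value of $W_i$ at the predecessors of $i$ in the list. By (9) and (1),

$$2\sum_{i\in T}p_i|v_i|\ge2\|v_T\|_1-2\epsilon\sqrt k\|v_T\|_2\ge2\|v_T\|_1-\epsilon\|v_{T^c}\|_1 .$$

Consequently $\|v_T\|_1\le5\epsilon\|v\|_1$. Any $r$ entries of $v$ therefore carry at most a fraction $5\epsilon$ of its $\ell_1$ norm.

*Step 4: counting measurements.* Put $s:=r\lfloor1/(22\epsilon)\rfloor\ge ck/\epsilon$. By Step 3, any $2s$ entries of $v$ carry at most a fraction $10/22$ of its norm. The matrix obtained by deleting the columns in $U$ thus satisfies the hypothesis of (F3).

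Since $2k\le m\le n/2$, this matrix has $p\ge15n/16>m$ columns. It has a nonzero null vector with at most $m+1$ nonzero entries, which forces $4s\le m$. Now (F3) gives $m\ge c(k/\epsilon)\log(n/m)$. We conclude that

$$\beta(K)\ge ck\min\{1,k\log(n/m)/m\}^2 .$$

Proposition 5 and (5), with $k$ in place of $s$, give the risk bound.

Finally, suppose that $\mathcal R_1=O(k)$ and $n/k\to\infty$. Then $m=\Omega(k\log(n/m)\sqrt{\log(n/k)})$. This proves the last claim when $m\le\sqrt{nk}$, and the claim is immediate when $m>\sqrt{nk}$. ∎

## Appendix E: Proof of Lemma 5

Put $N_0:=\lceil(p/m)^{1/4}\rceil$. For a list $V=(v_1,\dots,v_{N_0})$ in the Euclidean unit ball of $\mathbb R^m$, with repetitions allowed, define

$$\|x\|_V:=\max_l|\langle v_l,x\rangle|,\qquad M(V):=\mathbb E\|g\|_V,\quad g\sim N(0,I_m).$$

*Step 1: a uniform approximation.* For $t\in\{1,2\}$, let

$$Z_t:=\sup_V\big|t^{-1/2}\,\mathbb E_X\|GX_t\|_V-M(V)\big| .$$

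First consider independent standard Gaussian vectors $g_1,\dots,g_{p'}$ and independent uniform signs $s_i,s_{il}$. The maximum norm is 1-Lipschitz on Euclidean space, so Maurer's contraction inequality [19] gives

$$\mathbb E\sup_V\sum_is_i\|g_i\|_V\le\sqrt2\,\mathbb E\sup_V\sum_{i,l}s_{il}\langle v_l,g_i\rangle\le\sqrt2N_0\sqrt{mp'} .$$

Apply symmetrization to the two one-sided deviations. Both suprema are nonnegative, because $V=0$ is allowed. We obtain

$$\mathbb E\sup_V\Big|\frac1{p'}\sum_i\|g_i\|_V-M(V)\Big|\le4\sqrt2N_0\sqrt{m/p'} .\tag{10}$$

With $p'=p$, this bounds $\mathbb EZ_1$.

For $t=2$, pair the columns of $G$ at random, give them random signs, and divide the sum of each pair by $\sqrt2$. For fixed pairs and signs, these are $p'=\lfloor p/2\rfloor$ independent standard Gaussian vectors. Averaging the empirical mean of their seminorms over the pairs and signs gives $2^{-1/2}\mathbb E_X\|GX_2\|_V$. By Jensen's inequality, (10) also bounds $\mathbb EZ_2$. Thus $\mathbb EZ_t\le C(m/p)^{1/4}\le1/200$ once $p/m$ is large.

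For any matrix $H$ with $p$ columns and any $t\le p$,

$$\mathbb E_X\|HX_t\|_2\le\sqrt{t/p}\,\|H\|_{\rm F}.\tag{11}$$

Hence $Z_1$ and $Z_2$ are $p^{-1/2}$-Lipschitz functions of $G$. By Gaussian concentration and the standard bound on the operator norm, with probability at least $1-Ce^{-cp}$,

$$Z_1\le0.01,\qquad Z_2\le0.01,\qquad\|G\|\le3\sqrt p .$$

We fix such a $G$.

*Step 2: a small net for $Y$.* The case $Y=\{0\}$ is trivial. Otherwise, scale $Y$ so that $\max_{v\in Y}\|v\|_2=1$, and put $\bar w:=\mathbb E_X\sigma_Y(GX_1)$. Every list $V$ in $Y$ satisfies $M(V)\le\bar w+0.01$. A list consisting of one unit vector of $Y$ gives $\bar w\ge\sqrt{2/\pi}-0.01\ge0.78$. Consequently,

$$M(V)+0.01\le1.04\,\bar w\qquad\text{for every list }V\text{ in }Y.\tag{12}$$

By Sudakov's inequality, $N_0$ points at mutual distance at least $\rho$ have $M(V)\ge c\rho\sqrt{\log N_0}$. For $\rho:=C\bar w/\sqrt{\log N_0}$, this contradicts (12). A maximal $\rho$-separated subset $V$ of $Y$ therefore has fewer than $N_0$ points. Every point of $Y$ lies within distance $\rho$ of $V$. With $P$ the orthogonal projection onto the span of $Y$, it follows that

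$$\sigma_Y(x)\le\|x\|_V+\rho\|Px\|_2\qquad(x\in\mathbb R^m).$$

*Step 3: conclusion.* The vector $X_T$ is a sum of $T/2$ vectors, each distributed as $X_2$. By the triangle inequality, the bound on $Z_2$, and (12),

$$\mathbb E_X\|GX_T\|_V\le\frac T{\sqrt2}\big(M(V)+0.01\big)\le\frac34T\bar w .$$

By (11) and $\|G\|\le3\sqrt p$, we also have $\mathbb E_X\|PGX_T\|_2\le3\sqrt{T\dim Y}$. Since $\log N_0\ge\frac14\log(p/m)$, these two bounds prove the lemma. ∎
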